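# A Square-Root Law for Coresets in Vertical Federated Learning: Regularized Logistic Regression under Bounded Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), $T$ clients hold different features of the same $n$ points in $\mathbb R^d$. Shit et al. (2025) sample points by local scores of total mass $G\le d$. For $\ell_1$-regularized logistic regression on $\mu$-complex data, they state a coreset size of $O(\mu^2TG/\varepsilon^2)$. We show that this statement needs a bound on how much the clients' contributions can cancel, which we measure by a parameter $\kappa\ge1$. We then determine how far it can be improved.

For constant $\kappa$, finding an $\varepsilon$-coreset takes $\tilde\Theta(\mu\sqrt T\,d/\varepsilon^2)$ bits of client–server communication. The lower bound covers all randomized protocols, with any number of rounds, that return at most $n^{0.99}$ points. It assumes $\mu\ge2$, $\varepsilon$ below a constant, $d\gtrsim T\log(1/\varepsilon)$ and polynomially large $n$. The matching protocol has one round. Its cost is linear in $\kappa$, which is also optimal up to $\kappa=\varepsilon^2\sqrt T/\mu$. For ridge regression at constant accuracy, the optimal overhead among local sampling schemes is instead $\tilde\Theta(1+(\kappa^2-1)T)$.

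## 1. Introduction

Consider points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with labels $y_i$, and a parameter $\lambda>0$. For classification, let $\mathbf Z$ have rows $\mathbf z_i=-y_i\mathbf x_i$, and put $\phi(x)=\ln(1+e^x)$. We study the losses

$$\mathsf{ClassLoss}(\mathbf q)=\sum_{i=1}^n\phi(\mathbf z_i^\top\mathbf q)+\lambda\|\mathbf q\|_1,\qquad \mathsf{RegLoss}(\mathbf q)=\sum_{i=1}^n(\mathbf x_i^\top\mathbf q-y_i)^2+\lambda\|\mathbf q\|_2^2 .$$

The features are divided among $T$ clients. Following Shit et al. (2025), we call the two problems VRLog and VRLR. Their augmented matrices are

$$\hat{\mathbf Z}=\begin{pmatrix}\mathbf Z\\ \lambda\mathbf I\end{pmatrix}\quad\text{(VRLog)},\qquad \hat{\mathbf Z}=\begin{pmatrix}\mathbf X&\mathbf y\\ \sqrt\lambda\,\mathbf I&\mathbf 0\end{pmatrix}\quad\text{(VRLR)}.$$

Client $j$ owns the columns $\hat{\mathbf Z}^{(j)}$, and $\mathbf q^{(j)}$ denotes the matching coordinates of $\mathbf q$. In VRLR the response column belongs to client $T$.

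**Definition 1.1 (Coreset).** A set $S\subseteq[n]$ with weights $w_i\ge0$ is an *$\varepsilon$-coreset* if, for every $\mathbf q$, replacing the sum over $[n]$ by the weighted sum over $S$ changes the loss by a factor in $1\pm\varepsilon$. The regularizer is unchanged. We say that $S$ *supports* a coreset if such weights exist.

**Definition 1.2 (Cancellation).** Let $p=1$ for VRLog and $p=2$ for VRLR. An instance has *cancellation at most $\kappa$* if
$$\|\hat{\mathbf Z}^{(j)}\mathbf q^{(j)}\|_p\le\kappa\,\|\hat{\mathbf Z}\mathbf q\|_p\qquad\text{for all }\mathbf q\text{ and all }j .$$

Shit et al. state that local scores suffice at the price of a factor $T$, however the clients' features are related. Their argument uses the inequality $\|\mathbf A\mathbf q\|_2^2\ge\|\mathbf A\mathbf e_j\|_2^2q_j^2$ (their Appendices B.3 and C.1). This is a no-cancellation assumption, and their VFL bounds can fail without one (Example 4.1). We ask what splitting the features really costs when cancellation is bounded. Our contributions are as follows.

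- **A lower bound for all protocols.** Let $\kappa_*=\min\{\kappa,\max\{1,\varepsilon^2\sqrt T/\mu\}\}$. For VRLog, finding at most $n^{0.99}$ points that support a coreset takes $\tilde\Omega(\kappa_*\mu\sqrt T\,d/\varepsilon^2)$ bits (Theorem 5.1). This holds for $\mu\ge2$, small $\varepsilon$, $d\gtrsim T\log(1/\varepsilon)$ and polynomially large $n$. The factor $\sqrt T$ is present even when $\kappa=1$.
- **A matching one-round protocol.** Local Lewis weights give a VRLog coreset of size $m=\tilde O(\kappa\mu\sqrt T(G+1)/\varepsilon^2)$, where $G\le d$ is their total mass. The coreset and its weights are found with $\tilde O(T+m)$ bits (Theorem 5.5). For constant $\kappa$ and $G\ge1$, the factor $\mu^2T$ in the stated size becomes $\mu\sqrt T$, up to logarithms. The $O(mT)$ construction cost of the earlier framework is also avoided.
- **A different answer for ridge regression.** For VRLR at constant accuracy, the best local scheme sends $\tilde\Theta((1+(\kappa^2-1)T)\,d)$ indices in the worst case (Theorem 6.1). Thus local schemes need the full factor $T$ for every fixed $\kappa>1$, and do not need it for $\kappa=1$.

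## 2. Model and Preliminaries

**Notations:** We write $\mathbf a^+$ and $\mathbf a^-$ for the positive and negative parts of a vector. The letters $c,C$ denote positive absolute constants whose values may change. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n,d,\kappa,\mu,1/\varepsilon$. We set $w_i=0$ for $i\notin S$.

### 2.1. Coresets

A VRLog instance is *$\mu$-complex* if $\|(\hat{\mathbf Z}\mathbf q)^+\|_1\le\mu\|(\hat{\mathbf Z}\mathbf q)^-\|_1$ for all $\mathbf q$. This is the regularized version, used by Shit et al., of the parameter of Munteanu et al. (2018).

We keep their local scores $g_i^{(j)}$. For VRLR these are the leverage scores of $\hat{\mathbf Z}^{(j)}$. For VRLog they are its $\ell_1$ Lewis weights, which have the following property (Lewis, 1978; Cohen & Peng, 2015). There are an invertible linear map $\mathbf q^{(j)}\mapsto\boldsymbol\theta^{(j)}$ and vectors $\mathbf u_i^{(j)}$, for $i\in[n+d]$, such that

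$$(\hat{\mathbf Z}^{(j)}\mathbf q^{(j)})_i=\langle\mathbf u_i^{(j)},\boldsymbol\theta^{(j)}\rangle,\qquad\|\mathbf u_i^{(j)}\|_2=g_i^{(j)},\qquad\sum_{i:\,g_i^{(j)}>0}\frac{\mathbf u_i^{(j)}\mathbf u_i^{(j)\top}}{g_i^{(j)}}=\mathbf I.\tag{1}$$

We write $\boldsymbol\theta$ and $\mathbf u_i$ for the concatenations over $j$. For both problems, put
$$G=\sum_{j=1}^T\sum_{i=1}^ng_i^{(j)},\qquad g_i=\frac1n+\sum_{j=1}^Tg_i^{(j)} .$$
The total $G$ is at most the number of columns of $\hat{\mathbf Z}$. It is the quantity that Shit et al. express as a sum of local statistical dimensions.

### 2.2. Federated Learning

Each client has a private two-way channel to a server that holds no data. There is no free broadcast. Messages on a channel alternate and are self-delimiting. All parties share random coins and know the parameters, including the bounds $\kappa$ and $\mu$. In VRLog every client knows the labels. The server produces the output. The *cost* of a protocol is its expected total number of bits on the worst admissible instance.

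In a *local scheme*, each client sends a list of indices that depends only on its own data and on random coins. The server must choose $S$ within the union of these lists.

## 3. Related Work

For centralized logistic regression, Mai et al. (2021) obtain coresets of size $\tilde O(\mu^2d/\varepsilon^2)$. Munteanu & Omlor (2024a) improve this to $\tilde O(\mu d/\varepsilon^2)$. Alishahi et al. (2026) determine dimension-free sample sizes for regularized classifiers.

A square root is already known in a related setting. Lewis weights exceed $\ell_1$ sensitivities by at most $\sqrt d$ (Chen & Dereziński, 2021), and this loss is nearly tight for plain sensitivity sampling (Munteanu & Omlor, 2024a). Our upper bound depends on the number of clients, whatever their dimensions. Our lower bound is not tied to a sampling rule.

Li et al. (2023) prove communication lower bounds for $\ell_p$ regression on additively shared matrices, where the output is a model. The linear sketches of Munteanu & Omlor (2024b) produce logistic coresets without a cancellation assumption, at a higher polynomial cost in $d$.

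We borrow several techniques:

- Singling out a random client is the symmetrization method of Phillips et al. (2012).
- Lemma 5.3 is a variant of the spectral arguments of Bourgain et al. (1989) and Li et al. (2021).
- Our chaining follows Bourgain et al. (1989), Woodruff & Yasuda (2023) and, for the linear dependence on $\mu$, Munteanu & Omlor (2024a).
- Algorithm 1 uses random rescaling, as in Andoni et al. (2011) and the one-round sampler of Esfandiari et al. (2024).

The nearest results are those of Huang et al. (2022) and Shit et al. (2025). Huang et al. introduced the VFL sampling framework, which spends $O(mT)$ words to build a coreset of size $m$. They analyze ridge regression under a conditioning assumption, and prove an $\Omega(n)$ lower bound for deterministic protocols without it. Neither paper gives a lower bound for logistic regression, or a randomized one for ridge regression.

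## 4. Coreset Construction in VFL

Local sampling faces two obstacles.

**P1:** A point can be essential although no client finds it unusual.

**Example 4.1.** Let $T=d=2$, $\varepsilon\le1/2$ and $a=2\lambda+\sqrt\lambda$. Take $n/2-1\ge1$ pairs of rows $\pm a(1,-1)$ and one special pair $\pm a(1,1)$. For VRLR, let $\mathbf y=\mathbf 0$.

Every coreset contains a special row. Indeed, at $\mathbf q=(1,1)$ the ridge loss is $8a^2+2\lambda$, while any weighting of the other rows gives $2\lambda$. Along $\tau(1,1)$ with $\tau\to\infty$, the corresponding logistic losses grow with slopes $2a+2\lambda$ and $2\lambda$.

The instance is $2$-complex, because $\|(\mathbf Z\mathbf q)^+\|_1=\|(\mathbf Z\mathbf q)^-\|_1\ge a\|\mathbf q\|_1$. All points have equal local scores, so sampling by these scores needs $\Omega(n)$ draws. Theorem 6.1 and Corollary 5.7 of Shit et al. would give $O(\varepsilon^{-2})$.

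Bounded cancellation excludes this example, and it has natural sources. For VRLog, Jensen's inequality gives $\kappa=1$ if the clients' features are centered and pairwise independent under the empirical distribution. Regularization always allows $\kappa=1+\max_l\|\mathbf Z\mathbf e_l\|_1/\lambda$. For VRLR, $\kappa^2$ is a block version of the variance inflation factor.

**P2:** The weight of a sampled point depends on all $T$ of its scores, and collecting them costs $T$ words per point. The following algorithm avoids this cost.

> **Algorithm 1: One-Round Sampling**
>
> **Input:** Local scores $g_i^{(j)}$, a rate $\rho\ge1$, and shared independent uniform variables $U_1,\dots,U_n\in(0,1)$.
>
> 1. Client $j$ sets $a_i^{(j)}=\rho\ln(1000n)\big(g_i^{(j)}+\frac1{nT}\big)$ and draws private independent uniform variables $V_i^{(j)}\in(0,1)$.
> 2. It rounds $\min\{1,a_i^{(j)}/V_i^{(j)}\}$ up to a power of two, called $p_i^{(j)}$.
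> 3. It reports $(i,p_i^{(j)})$ for every $i$ with $U_i\le p_i^{(j)}$.
> 4. The server keeps each reported point, with weight equal to the reciprocal of its largest reported probability.

**Algorithm Overview:** The private variables make the largest of the $T$ probabilities dominate the sum of the scores. The shared variables ensure that whenever a point is reported, its largest probability is reported too.

**Lemma 4.2.** *Conditioned on the private variables, Algorithm 1 keeps the points independently, point $i$ with probability $p_i=\max_jp_i^{(j)}$ and weight $1/p_i$. With probability at least $0.999$, we have $p_i\ge\min\{1,\rho g_i\}$ for all $i$. The expected number of reports is $O(\rho(G+1)\log^2(nT))$, and each takes $O(\log(nT))$ bits.*

All proofs are in the appendix.

## 5. Coreset Construction for VRLog

### 5.1. Lower Bound

**Theorem 5.1 (Lower Bound for VRLog).** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Let $T\ge2$, $\mu\ge2$, $\kappa\ge1$, $\lambda>0$, $0<\varepsilon\le\varepsilon_0$, $d\ge CT\ln(1/\varepsilon)$ and $n\ge(d\mu/\varepsilon)^C$. There is a partition of the features with this property. Suppose that on every $\mu$-complex instance with cancellation at most $\kappa$, a protocol returns, with probability at least $0.9$, at most $n^{0.99}$ points that support an $\varepsilon$-coreset. Then its cost is*
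$$\Omega\!\left(\frac{\kappa_*\,\mu\sqrt T\,d}{\varepsilon^2\ln^6(1/\varepsilon)\sqrt{\ln(\mu T)}}\right),\qquad\kappa_*=\min\Big\{\kappa,\ \max\Big\{1,\frac{\varepsilon^2\sqrt T}\mu\Big\}\Big\}.$$
*The hard instances have $G\ge2d/3$.*

In our construction, most rows on which a client is active are shared with other clients, and a few are private to it. The client cannot tell the two kinds apart. On shared rows the clients' contributions add like a random walk, which discounts them by $\sqrt T$. A helper feature can move these rows to the flat side of the loss, which discounts them by a further factor $\mu$. The rare private rows therefore matter, and finding them solves set disjointness.

**Parameters.** Replacing $(\mathbf Z,\mathbf q)$ by $(\mathbf Z/\lambda,\lambda\mathbf q)$, we assume $\lambda=1$. Let $h$ be the power of two in $(T/2,T]$, and let $t=h-1\ge T/4$. Let $\mathbf H$ be the Sylvester–Hadamard matrix of order $h$, indexed from $0$, so that row and column $0$ are all ones. For a small absolute constant $c_1$, set

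$$K=\Big\lfloor\frac{c_1}{\varepsilon^2\ln^5(1/\varepsilon)}\Big\rfloor,\quad s=\lceil16\ln K\rceil+1,\quad r=\Big\lfloor\frac d{Ts}\Big\rfloor,\quad\kappa_0=\max\Big\{1,\frac{\kappa_*}{512}\Big\},$$
$$D'=\Big\lceil\kappa_0\mu\sqrt{t/\ln(\mu T)}\Big\rceil,\quad D=3D'+1,\quad N'=rKD',\quad N=rKD,\quad M=\Big\lfloor\frac n{5Nd}\Big\rfloor .$$

The hypotheses give $2\le K\le\varepsilon^{-2}$ and $r\ge1$. The quantity rounded in $D'$ is at least $1$, and $\kappa_0\le\sqrt T$. Hence

$$D\le8\kappa_0\mu\sqrt{t/\ln(\mu T)},\qquad\ln(2KDh)\le C\ln K\,\ln(\mu T).\tag{2}$$

If $\kappa_0>1$, then $\kappa_0\le\varepsilon^2\sqrt T/(512\mu)$. In that case $KD\le\sqrt{Tt}/64$, so

$$N\le tr/32.\tag{3}$$

Fix $\mathbf v_1,\dots,\mathbf v_K\in\{\pm1/\sqrt s\}^s$ with pairwise inner products at most $1/2$ in absolute value. They exist because a random pair violates this with probability at most $2e^{-s/8}$. The enlarged set $\mathcal V=\{\mathbf v_1,\dots,\mathbf v_K,\mathbf e_1,\dots,\mathbf e_s\}$ has the same property.

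**Features.** There are $t$ *workers*, numbered $1,\dots,t$, and one *helper*, numbered $0$. For each *copy* $b\in[r]$, worker $j$ owns $s$ coordinates $\mathbf q_{j,b}$ and the helper owns one coordinate $q_{0,b}$. We call $(j,b)$ a *cell*. The remaining features are idle. They go to the non-workers so that every client owns at least one feature.

**Random sets and tags.** Split $[N]$ into $rK$ *classes* of size $D$, indexed by pairs $(b,\mathbf v)$ with $b\in[r]$ and $\mathbf v\in\{\mathbf v_1,\dots,\mathbf v_K\}$.

- Draw a uniform set $B\subseteq[N]$ of size $N'+rK-1$.
- Given $B$, draw $A_1,\dots,A_t$ independently and uniformly among the sets of that same size with $|A_j\cap B|=rK$.
- Independently for each $k\in[N]$, draw tags $\pi_1(k),\dots,\pi_t(k)\in[M]$. For $k\notin B$ they all equal one uniform tag. For $k\in B$ they are uniformly random distinct tags.

A *slot* is an element of $[N]\times[M]$. Worker $j$ *occupies* the slots $(k,\pi_j(k))$ with $k\in A_j$. For $k\notin B$, the slot carrying the common tag is *shared*. An occupied slot with $k\in B$ has a single occupant and is *private*.

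**Rows.** For a slot whose position $k$ is in class $(b,\mathbf v)$, define linear forms $\boldsymbol\psi=(\psi_0,\dots,\psi_t)$ in $\mathbf q$ by
$$\psi_0=-\mu\,q_{0,b}\cdot\mathbb 1[\text{the slot is shared}],\qquad\psi_j=\langle\mathbf v,\mathbf q_{j,b}\rangle\cdot\mathbb 1[j\text{ occupies the slot}].$$
The entries of $\mathbf Z\mathbf q$ are the following.

1. Each slot has $h$ *Hadamard rows*, with values $\mathbf H\boldsymbol\psi/h$.
2. Each slot has two *plain rows*, with values $\pm\frac{\kappa_0-1}2\sum_{j\ge1}\psi_j$.
3. Each copy $b$ has an *anchor row* with value $N_bq_{0,b}$, where $N_b\le KD$ counts its shared slots.
4. Each of the $d$ coordinates $q_l$ has two *padding rows*, with values $\pm q_l$.

These are at most $5NMd\le n$ rows, and we fill up with zero rows. Worker $j$ can build its columns from $A_j$ and its tags on $A_j$.

**Lemma 5.2.** *Every such instance is $\mu$-complex, has cancellation at most $\kappa_0$, and has $G\ge2d/3$.*

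The next lemma says that missing directions cannot be replaced by reweighting the others.

**Lemma 5.3.** *For every $\boldsymbol\beta\in\mathbb R^{\mathcal V}$ there is a unit vector $\boldsymbol\alpha\in\mathbb R^s$ with*
$$\Big|\sum_{\mathbf v\in\mathcal V}\beta_{\mathbf v}|\langle\mathbf v,\boldsymbol\alpha\rangle|\Big|\ge c\,\|\boldsymbol\beta\|_2/\ln^2K .$$

Call a (worker, class) pair *active* if the worker has a private slot in that class. Call an active pair *lost* if $S$ contains no row of any such slot.

**Lemma 5.4.** *If $S$ supports an $\varepsilon$-coreset, then fewer than $trK/4$ pairs are lost.*

Theorem 5.1 follows by planting a disjointness instance of size $N'$ on the channel of a random worker.

### 5.2. Upper Bound

**Theorem 5.5 (Coresets for VRLog).** *Let $\varepsilon\in(0,1)$, and let the instance be $\mu$-complex with cancellation at most $\kappa$. For a suitable $\rho=\tilde O(\kappa\mu\sqrt T/\varepsilon^2)$, with probability at least $0.99$, Algorithm 1 returns an $\varepsilon$-coreset of size at most $m=\tilde O(\kappa\mu\sqrt T(G+1)/\varepsilon^2)$. Its cost is $\tilde O(T+m)$.*

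The square root comes from the Gaussian width of the *global* unit ball in the *local* coordinates (1). Let $\mathcal B=\{\boldsymbol\theta:\|\hat{\mathbf Z}\mathbf q\|_1\le1\}$. The triangle inequality over clients would give a factor $T$ in the next lemma.

**Lemma 5.6.** *For a standard Gaussian vector $\boldsymbol\gamma$, we have $\mathbb E\sup_{\boldsymbol\theta\in\mathcal B}\langle\boldsymbol\gamma,\boldsymbol\theta\rangle\le C\kappa\sqrt T\ln(n+d)$.*

Let $\mathcal F\subseteq\mathbb R^n$ consist of $\mathbf 0$ and all vectors $\big(\phi(\mathbf z_i^\top\mathbf q)/\mathsf{ClassLoss}(\mathbf q)\big)_{i\le n}$. Put $\|\mathbf f\|_g=\max_i|f_i|/g_i$.

**Lemma 5.7.** *Let $\mathcal E=C\kappa\mu\sqrt T\ln^{3/2}(n+d)$. For every $\delta>0$, the set $\mathcal F$ contains a $\delta$-net for $\|\cdot\|_g$ of size at most $e^{\mathcal E/\delta}$.*

Chaining over these nets proves Theorem 5.5. Together, the two theorems give the following.

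**Corollary 5.8.** *Under the hypotheses of Theorem 5.1, if $\kappa=O(\max\{1,\varepsilon^2\sqrt T/\mu\})$, then the optimal cost is $\tilde\Theta(\kappa\mu\sqrt T\,d/\varepsilon^2)$, and one round attains it.*

The framework of Huang et al. selects its $m$ indices using $O(T+m)$ words of $O(\log n)$ bits. In the range of the corollary, every choice of local scores for that framework therefore needs $T+m=\tilde\Omega(\kappa\mu\sqrt T\,d/\varepsilon^2)$.

## 6. Coreset Construction for VRLR

**Theorem 6.1 (Local Schemes for VRLR).** *Let $d\ge T\ge2$, $\lambda>0$, $\kappa\ge1$ and $\varepsilon\in(0,1/2]$. Consider VRLR instances with cancellation at most $\kappa$.*

*(a) For a suitable $\rho$, with probability at least $0.99$, Algorithm 1 returns an $\varepsilon$-coreset using $\tilde O\big((1+(\kappa^2-1)T)(G+1)/\varepsilon^2\big)$ reports.*

*(b) Every local scheme that succeeds with probability at least $0.9$ sends $\Omega\big((1+(\kappa^2-1)T)\,d\big)$ indices in expectation on some instance.*

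Part (a) rests on a corrected form of Lemma 6.2 of Shit et al.

**Lemma 6.2.** *The leverage score of row $i$ of $\hat{\mathbf Z}$ is at most $(2+(\kappa^2-1)T)\sum_jg_i^{(j)}$.*

## Conclusion

Under constant cancellation, and in the parameter range of Theorem 5.1, the cost of finding a logistic coreset grows as $\sqrt T$. Interaction saves at most logarithmic factors. Two questions remain open here: the exact dependence on $\kappa$ beyond $\max\{1,\varepsilon^2\sqrt T/\mu\}$, and whether interactive protocols can beat the factor $T$ for ridge regression at constant $\kappa>1$.

# Appendix

## A. Known Results

**Fact A.1 (Maxima).** Let $\xi_1,\dots,\xi_m$ be centered Gaussians or Rademacher sums of variance at most $\sigma^2$, possibly dependent. Then $\mathbb E\max_k|\xi_k|\le\sigma\sqrt{2\ln(2m)}$ and $\mathbb E\max_k\xi_k^2\le C\sigma^2\ln(2m)$.

**Fact A.2 (Sudakov and dual Sudakov; Ledoux & Talagrand, 1991, §3.3).** A set of Gaussian width at most $\omega$ is covered by at most $\exp(C\omega^2/\zeta^2)$ Euclidean balls of radius $\zeta$. For any seminorm $\|\cdot\|_*$, such a ball is covered by at most $\exp(C\zeta^2(\mathbb E\|\boldsymbol\gamma\|_*)^2/\delta^2)$ balls of $\|\cdot\|_*$-radius $\delta$.

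**Fact A.3 (Unique disjointness; Kalyanasundaram & Schnitger, 1992; Razborov, 1992).** Alice and Bob hold subsets of $[N']$ with at most one common element. Any public-coin protocol after which Bob decides whether they intersect, with error at most $1/3$, uses $\Omega(N')$ bits.

**Fact A.4 (Leverage score sampling; see Cohen et al., 2015).** Let $\mathbf A$ have at most $d+1$ columns and leverage scores $\tau_i$. Keep its rows independently with probabilities $p_i\ge\min\{1,C\tau_i\ln(2d)/\varepsilon^2\}$ and weights $1/p_i$. With probability at least $0.998$, this preserves $\|\mathbf A\mathbf q\|_2^2$ within $1\pm\varepsilon$ for all $\mathbf q$.

## B. Proof of Lemma 4.2

Point $i$ is reported exactly when $U_i\le p_i$, and then a client attaining the maximum reports it. This proves the first claim.

If $p_i<\min\{1,\rho g_i\}$, then $V_i^{(j)}>a_i^{(j)}/(\rho g_i)$ for every $j$. This has probability at most
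$$\exp\Big(-\sum_j\frac{a_i^{(j)}}{\rho g_i}\Big)=\frac1{1000n}.$$
A union bound gives the second claim.

For $a\ge1/(nT)$ and uniform $V$, we have $\mathbb E\min\{1,a/V\}\le a(1+\ln(nT))$. Rounding at most doubles this, and $\sum_{i,j}a_i^{(j)}=\rho\ln(1000n)(G+1)$. Each report consists of an index and a power of two in $[1/(nT),1]$. ∎

## C. Proofs of VRLog

### C.1. Proof of Lemma 5.2

Since $\mathbf H^\top\mathbf H=h\mathbf I$ and $\mathbf H$ has entries $\pm1$, every slot satisfies
$$|\psi_j|\le\|\mathbf H\boldsymbol\psi/h\|_1\qquad(0\le j\le t).\tag{4}$$
On the rows of a slot, worker $j$ alone contributes $\ell_1$ norm $\kappa_0|\psi_j|$, and the helper alone contributes $|\psi_0|$. Every other row of $\hat{\mathbf Z}$ involves at most one client. Summing (4) over the slots bounds the cancellation by $\kappa_0$.

Let $P$ and $Q$ be the positive and negative masses of $\mathbf Z\mathbf q$ on the slot and anchor rows. Put $\Sigma=\sum_bN_b|q_{0,b}|$. The entries of a slot sum to $\psi_0$, so
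$$P-Q=(1-\mu)\sum_bN_bq_{0,b}\le(\mu-1)\Sigma .$$
By (4), $P+Q\ge(\mu+1)\Sigma$. Thus $(\mu+1)(P-Q)\le(\mu-1)(P+Q)$, which means $P\le\mu Q$. On the padding and regularizer rows, the positive mass is at most $2\|\mathbf q\|_1$ and the negative mass is at least $\|\mathbf q\|_1$. As $\mu\ge2$, the instance is $\mu$-complex.

Taking traces in (1), the local weights of all rows of $\hat{\mathbf Z}$ sum to $d$. Each regularizer row has the same weight as each of its two padding rows. Hence $G\ge2d/3$. ∎

### C.2. Proof of Lemma 5.3

Write $\Phi(\boldsymbol\alpha)=\sum_{\mathbf v}\beta_{\mathbf v}|\langle\mathbf v,\boldsymbol\alpha\rangle|$, and let $\boldsymbol\gamma$ be standard Gaussian in $\mathbb R^s$. For unit vectors with $\langle\mathbf v,\mathbf v'\rangle=x$, the classical formula for absolute moments gives
$$\mathbb E|\langle\mathbf v,\boldsymbol\gamma\rangle||\langle\mathbf v',\boldsymbol\gamma\rangle|=\frac2\pi\big(\sqrt{1-x^2}+x\arcsin x\big)=\frac2\pi\sum_{l\ge0}a_lx^{2l}.$$
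Here $a_0=1$. The bracket has second derivative $(1-x^2)^{-1/2}$, so for $l\ge1$,
$$a_l=\binom{2l-2}{l-1}\frac{4^{1-l}}{2l(2l-1)}\ge(2l)^{-3}.$$

Each matrix $(\langle\mathbf v,\mathbf v'\rangle^{2l})_{\mathbf v,\mathbf v'}$ is positive semidefinite. For $l=\lceil\log_4(2|\mathcal V|)\rceil$ its off-diagonal row sums are at most $1/2$, so it dominates $\mathbf I/2$. Keeping only this term,
$$\frac{\|\boldsymbol\beta\|_2^2}{\pi(2l)^3}\le\mathbb E\,\Phi(\boldsymbol\gamma)^2\le s\max_{\|\boldsymbol\alpha\|_2=1}\Phi(\boldsymbol\alpha)^2 .$$
Both $s$ and $l$ are $O(\ln K)$. ∎

### C.3. Proof of Lemma 5.4

Fix coreset weights on $S$, and define
$$\mathrm{Err}(\mathbf q)=\sum_i(w_i-1)(\mathbf z_i^\top\mathbf q)^+,\qquad F(\mathbf q)=\|(\mathbf Z\mathbf q)^+\|_1+\|\mathbf q\|_1 .$$
Apply the coreset guarantee at $\tau\mathbf q$, divide by $\tau$, and let $\tau\to\infty$. This gives
$$|\mathrm{Err}(\mathbf q)|\le\varepsilon F(\mathbf q)\qquad\text{for all }\mathbf q.\tag{5}$$
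Suppose that at least $trK/4$ pairs are lost. There are $tr$ cells with $K$ classes each, so at least $tr/8$ cells lose at least $K/8$ classes each.

**Step 1: a witness for each such cell.** The *own rows* of a cell $x=(j,b)$ are the rows of its private slots and the padding rows of its $s$ features. They involve only the coordinates of $x$. For $\boldsymbol\alpha$ on these coordinates, write
$$\Phi_x(\boldsymbol\alpha)=\sum_{i\text{ own row of }x}(w_i-1)|\langle\mathbf z_i,\boldsymbol\alpha\rangle|=\sum_{\mathbf v\in\mathcal V}\beta_{\mathbf v}|\langle\mathbf v,\boldsymbol\alpha\rangle| .$$
The rows of a private slot are multiples of its vector $\mathbf v$, with absolute coefficients summing to $\kappa_0$. Hence $\beta_{\mathbf v}\le-\kappa_0$ for each lost class. Lemma 5.3 gives a unit vector $\boldsymbol\alpha_x$ with
$$|\Phi_x(\boldsymbol\alpha_x)|\ge c\kappa_0\sqrt K/\ln^2K .$$
Choose a set $\mathcal C$ of at least $tr/16$ such cells on which these values have a common sign.

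**Step 2: removing the shared rows.** For $\boldsymbol\xi\in\mathbb R^{\mathcal C}$, give each cell $x\in\mathcal C$ the coordinates $\xi_x\boldsymbol\alpha_x$. Set all other worker coordinates and all idle coordinates to zero.

Let $\mathcal W$ be the subspace of those $\boldsymbol\xi$ for which the plain rows of all shared slots vanish. This is no constraint if $\kappa_0=1$. Otherwise it is at most $N\le tr/32$ constraints, by (3). In both cases $\dim\mathcal W\ge tr/32$.

Let $\boldsymbol\xi$ be standard Gaussian on $\mathcal W$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathcal W$. Since $\mathbb E|\xi_x|=\sqrt{2\Pi_{xx}/\pi}$ and $0\le\Pi_{xx}\le1$,
$$\mathbb E|\xi_x|\le1,\qquad\sum_{x\in\mathcal C}\mathbb E|\xi_x|\ge\sqrt{2/\pi}\,\dim\mathcal W\ge c\,tr.\tag{6}$$

Let $\eta_b$ be the maximum of $|\sum_{j\ge1}H_{ej}\psi_j|$ over all rows $e$ of $\mathbf H$ and all shared slots of copy $b$. Put $\eta_b=0$ if there is no such slot. Each of these at most $KDh$ sums is a linear form in $\boldsymbol\xi$ with at most $t$ nonzero coefficients, all in $[-1,1]$. By Fact A.1,
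$$\mathbb E\eta_b\le\sqrt{2t\ln(2KDh)}.\tag{7}$$

Define three models $\mathbf q_+,\mathbf q_-,\mathbf q_\circ$. Their worker coordinates are given by $\boldsymbol\xi$, $-\boldsymbol\xi$ and $\mathbf 0$, respectively. All three have $q_{0,b}=\eta_b/\mu$. Then every row of every shared slot is nonpositive at all three models, so it contributes to neither $\mathrm{Err}$ nor $F$.

**Step 3: comparing errors.** The anchor rows and the helper's padding rows take the same values at the three models. Using $a^++(-a)^+=|a|$ on the own rows,
$$\mathrm{Err}(\mathbf q_+)+\mathrm{Err}(\mathbf q_-)-2\,\mathrm{Err}(\mathbf q_\circ)=\sum_{x\in\mathcal C}|\xi_x|\,\Phi_x(\boldsymbol\alpha_x).$$
By (6) and the common sign, the expected absolute value is at least $c\kappa_0tr\sqrt K/\ln^2K$.

Let $n_x$ count the private slots of cell $x$, so $\sum_xn_x\le trK$. As $\|\boldsymbol\alpha_x\|_1\le\sqrt s$,
$$F(\mathbf q_+)+F(\mathbf q_-)+2F(\mathbf q_\circ)\le\sum_{x\in\mathcal C}|\xi_x|\big(\kappa_0n_x+4\sqrt s\big)+\frac4\mu\sum_b(N_b+2)\eta_b .$$
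By (6), (7) and (2), the expectation of the right side is at most
$$\kappa_0trK+4tr\sqrt s+\frac{8rKD}\mu\sqrt{2t\ln(2KDh)}\le C\kappa_0trK\sqrt{\ln K}.$$

Now (5) forces $\varepsilon^2K\ln^5K\ge c$, where $c$ does not depend on $c_1$. But $\ln K\le2\ln(1/\varepsilon)$, so $\varepsilon^2K\ln^5K\le32c_1$. This is a contradiction for small $c_1$. ∎

### C.4. Proof of Theorem 5.1

Let the protocol have cost $\mathsf Q$. By Lemma 5.2, it succeeds on our random instance with probability at least $0.9$.

**The output meets many private slots.** Each $A_j\cap B$ is a uniform $rK$-subset of $[N]$. It misses a given class with probability at most $(1-\frac1{rK})^{rK}\le1/e$. So the expected number of active pairs is at least $0.63\,trK$, and there are never more than $trK$.

Let $R$ count the private slots that contain a row of $S$, with $R=0$ if $|S|>n^{0.99}$. Lemma 5.4 gives
$$\mathbb ER\ge(0.63-0.25-0.1)\,trK\ge trK/4.\tag{8}$$

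**The reduction.** Alice and Bob receive $\mathbf a,\mathbf b\in\{0,1\}^{N'}$ with at most one common $1$. With bars denoting complements, they form the strings
$$(\mathbf a,\bar{\mathbf a},0^{N'},1^{rK-1},0),\qquad(\mathbf b,0^{N'},\bar{\mathbf b},1^{rK-1},0).$$
Both have length $N$ and weight $N'+rK-1$. They apply a public uniform permutation and obtain sets $A$ and $B$. Call the $rK-1$ added common elements *dummies*.

They publicly draw a uniform worker $J$ and independent uniform tags $\pi_J(k)$. Alice plays worker $J$ with $A_J=A$. Bob draws the other workers' sets and tags from their conditional distribution given $B$ and $\pi_J$. He plays the server and all other clients.

They simulate the protocol, and reject if channel $J$ would carry more than $100\mathsf Q/t$ bits. Otherwise Bob accepts exactly when $|S|\le n^{0.99}$ and $S$ meets a slot $(k,\pi_J(k))$ for some non-dummy $k\in B$.

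**Intersecting inputs.** The instance has exactly the distribution of Section 5.1 and is independent of $J$. Condition on the sets, the tags, $J$ and the protocol's coins. The non-dummy element of $A\cap B$ is then uniform in $A\cap B$, because the permutation is uniform.

Without the cutoff, Bob would therefore accept with probability at least $\mathbb ER/(trK)\ge1/4$, by (8). Channel $J$ carries at most $\mathsf Q/t$ bits in expectation, so the cutoff has probability at most $0.01$. Thus Bob accepts with probability at least $0.24$.

**Disjoint inputs.** Every non-dummy $k\in B$ lies outside $A$, so its tag $\pi_J(k)$ does not appear in the dataset. Condition on all randomness except these tags. This fixes the run of the protocol. Each remaining tag is uniform over the $M-t+1$ values not assigned to other workers at that position. Hence Bob accepts with probability at most
$$\frac{n^{0.99}}{M-t+1}\le\frac{20Nd}{n^{0.01}}\le0.01 .$$
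Here we used $N\le8\mu d^2/\varepsilon^2$ and $n\ge(d\mu/\varepsilon)^C$.

A constant number of repetitions solves unique disjointness with $O(\mathsf Q/t)$ bits. Fact A.3 gives $\mathsf Q=\Omega(tN')=\Omega(trKD')$. Finally,
$$tr=\Omega\Big(\frac d{\ln(1/\varepsilon)}\Big),\qquad K=\Omega\Big(\frac1{\varepsilon^2\ln^5(1/\varepsilon)}\Big),\qquad D'=\Omega\Big(\frac{\kappa_*\mu\sqrt T}{\sqrt{\ln(\mu T)}}\Big).\qquad∎$$

### C.5. Proof of Lemma 5.6

Fix $\boldsymbol\gamma$, and let $a_j=\max_i|\langle\boldsymbol\gamma^{(j)},\mathbf u_i^{(j)}\rangle|/g_i^{(j)}$ over the rows of positive weight. By (1) and Definition 1.2,
$$|\langle\boldsymbol\gamma^{(j)},\boldsymbol\theta^{(j)}\rangle|=\Big|\sum_i\frac{\langle\boldsymbol\gamma^{(j)},\mathbf u_i^{(j)}\rangle}{g_i^{(j)}}\langle\mathbf u_i^{(j)},\boldsymbol\theta^{(j)}\rangle\Big|\le a_j\|\hat{\mathbf Z}^{(j)}\mathbf q^{(j)}\|_1\le\kappa a_j\|\hat{\mathbf Z}\mathbf q\|_1 .$$
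By the Hahn–Banach theorem there is $\mathbf h_j\in\mathbb R^{n+d}$ with $\|\mathbf h_j\|_\infty\le\kappa a_j$ such that $\langle\boldsymbol\gamma^{(j)},\boldsymbol\theta^{(j)}\rangle=\langle\mathbf h_j,\hat{\mathbf Z}\mathbf q\rangle$ for all $\mathbf q$.

For independent uniform signs $\sigma_j$, Fact A.1 gives
$$\mathbb E_\sigma\sup_{\boldsymbol\theta\in\mathcal B}\sum_j\sigma_j\langle\boldsymbol\gamma^{(j)},\boldsymbol\theta^{(j)}\rangle\le\mathbb E_\sigma\Big\|\sum_j\sigma_j\mathbf h_j\Big\|_\infty\le C\kappa\Big(\ln(n+d)\sum_ja_j^2\Big)^{1/2}.$$
Now average over $\boldsymbol\gamma$. The vector $(\sigma_j\boldsymbol\gamma^{(j)})_j$ is standard Gaussian, and $\mathbb Ea_j^2\le C\ln(n+d)$ by Fact A.1. Jensen's inequality finishes the proof. ∎

### C.6. Proof of Lemma 5.7

Write $L=\mathsf{ClassLoss}(\mathbf q)$. Since $\phi(x)\ge x^+$, we have $L\ge\|(\hat{\mathbf Z}\mathbf q)^+\|_1$. Applying $\mu$-complexity to $-\mathbf q$ then gives $\|\hat{\mathbf Z}\mathbf q\|_1\le2\mu L$. Since $\phi(x)\ge\ln2-|x|/2$, we also get $n\ln2\le2\mu L$.

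Let $\tau=1/L$, and let $\boldsymbol\theta$ be the coordinates of $\tau\mathbf q$. Then $\boldsymbol\theta\in2\mu\mathcal B$ and $\tau\in[0,3\mu/n]$. The corresponding element of $\mathcal F$ is
$$f_i=\tau\,\phi(\langle\mathbf u_i,\boldsymbol\theta\rangle/\tau).$$
Both partial derivatives of $(x,\tau)\mapsto\tau\phi(x/\tau)$ lie in $[0,1]$. This function extends continuously to $\tau=0$, and $(\boldsymbol\theta,\tau)=(\mathbf 0,0)$ represents $\mathbf 0\in\mathcal F$. Therefore
$$\|\mathbf f-\mathbf f'\|_g\le\|\boldsymbol\theta-\boldsymbol\theta'\|_*+n|\tau-\tau'|,\qquad\text{where }\|\boldsymbol\theta\|_*=\max_{i\le n}\frac{|\langle\mathbf u_i,\boldsymbol\theta\rangle|}{g_i}.$$

As $\|\mathbf u_i\|_2\le g_i$, we have $\mathbb E\|\boldsymbol\gamma\|_*\le\nu:=C\sqrt{\ln(n+d)}$. By Lemma 5.6, the set $2\mu\mathcal B$ has width at most $\omega:=C\kappa\mu\sqrt T\ln(n+d)$. Apply both parts of Fact A.2 with $\zeta^2=\omega\delta/\nu$. This covers $2\mu\mathcal B$ by at most $\exp(C\omega\nu/\delta)$ balls of $\|\cdot\|_*$-radius $\delta/4$.

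The range of $\tau$ is covered by $\lceil6\mu/\delta\rceil\le e^{6\mu/\delta}$ intervals of length $\delta/(2n)$. Hence $\mathcal F$ is covered by at most $e^{\mathcal E/\delta}$ sets of diameter at most $\delta$. Pick a point of $\mathcal F$ from each set that meets it. ∎

### C.7. Proof of Theorem 5.5

Set $\Lambda=\lceil\log_2(16000\,\mathcal E(d+1)/\varepsilon)\rceil$ and $\rho=C_2\mathcal E\Lambda^2/\varepsilon^2$, for a large constant $C_2$. Condition on private variables for which $p_i\ge\min\{1,\rho g_i\}$ for all $i$. The output is an $\varepsilon$-coreset if
$$\Delta:=\sup_{\mathbf f\in\mathcal F}\Big|\sum_i(w_i-1)f_i\Big|\le\varepsilon .$$
Only the indices in $I=\{i:p_i<1\}$ contribute, and they satisfy $w_i\le1/(\rho g_i)$. Symmetrization with independent signs $\sigma_i$ gives
$$\mathbb E\Delta\le2\,\mathbb E\sup_{\mathbf f\in\mathcal F}\Big|\sum_{i\in I}\sigma_iw_if_i\Big| .$$

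Fix the weights. Each $\mathbf f\in\mathcal F$ is nonnegative and has $\sum_iw_if_i\le1+\Delta$. So for $\mathbf f,\mathbf f'\in\mathcal F$,
$$\sum_{i\in I}w_i^2(f_i-f_i')^2\le\frac{\|\mathbf f-\mathbf f'\|_g}\rho\sum_iw_i(f_i+f_i')\le\frac{2(1+\Delta)}\rho\|\mathbf f-\mathbf f'\|_g.\tag{9}$$

Let $\delta_k=2^{2-k}\mathcal E$. By Lemma 5.7 there is a $2\mathcal E$-net with a single point, so $\{\mathbf 0\}$ is a $\delta_0$-net. For $1\le k\le\Lambda$, take the $\delta_k$-net of that lemma. Let $\mathbf f^{k}$ be a nearest point to $\mathbf f$ in the $k$th net.

The differences $\mathbf f^{k}-\mathbf f^{k-1}$ have norm at most $3\delta_k$ and take at most $e^{2\mathcal E/\delta_k}$ values. By (9) and Fact A.1, each level contributes at most $C\sqrt{\mathcal E(1+\Delta)/\rho}$ in expectation over the signs.

The remainder $\mathbf f-\mathbf f^{\Lambda}$ contributes at most $\delta_\Lambda\sum_iw_ig_i$. The mean of this bound is $\delta_\Lambda(G+1)\le\varepsilon/4000$. Averaging over the weights and using Jensen's inequality,
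$$\mathbb E\Delta\le C\Lambda\sqrt{\frac{\mathcal E(1+\mathbb E\Delta)}\rho}+\frac\varepsilon{2000}\le\frac\varepsilon{2000}(2+\mathbb E\Delta).$$
Since $\Delta$ is bounded, this gives $\mathbb E\Delta\le\varepsilon/500$. So $\Pr[\Delta>\varepsilon]\le0.002$.

By Lemma 4.2, the conditioning fails with probability at most $0.001$. The number of reports exceeds $200$ times its mean with probability at most $0.005$. The three failure probabilities sum to less than $0.01$, and Lemma 4.2 gives the size and cost. ∎

## D. Proofs of VRLR

### D.1. Proof of Lemma 6.2

Let $\mathbf U_j$ be an orthonormal basis of the column space of $\hat{\mathbf Z}^{(j)}$. Put $\mathbf U=[\mathbf U_1,\dots,\mathbf U_T]$ and $\boldsymbol\Gamma=\mathbf U^\top\mathbf U$. The diagonal blocks of $\boldsymbol\Gamma$ are identities.

Definition 1.2 says that $\|\mathbf a_j\|_2^2\le\kappa^2\mathbf a^\top\boldsymbol\Gamma\mathbf a$ for every $\mathbf a$ and each of its blocks $\mathbf a_j$. So $\boldsymbol\Gamma$ is invertible. Moreover, for a unit vector $\mathbf x$,
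$$\mathbf x^\top(\boldsymbol\Gamma^{-1})_{jj}\mathbf x=\sup_{\mathbf a\ne\mathbf 0}\frac{\langle\mathbf x,\mathbf a_j\rangle^2}{\mathbf a^\top\boldsymbol\Gamma\mathbf a}\le\kappa^2 .$$

The matrix $\boldsymbol\Gamma+\boldsymbol\Gamma^{-1}-2\mathbf I$ is positive semidefinite, and its diagonal blocks have norm at most $\kappa^2-1$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\boldsymbol\Gamma^{-1}\preceq(2+(\kappa^2-1)T)\mathbf I$.

If $\mathbf u_i$ is row $i$ of $\mathbf U$, the leverage score is $\mathbf u_i^\top\boldsymbol\Gamma^{-1}\mathbf u_i$, and $\|\mathbf u_i\|_2^2=\sum_jg_i^{(j)}$. ∎

### D.2. Proof of Theorem 6.1

**(a)** Take $\rho=C(2+(\kappa^2-1)T)\ln(2d)/\varepsilon^2$. Combine Lemmas 4.2 and 6.2 with Fact A.4, keeping the regularizer rows with probability one. The ridge loss is $\|\hat{\mathbf Z}(\mathbf q,-1)\|_2^2$, so it is preserved. The failure probabilities add up as in Appendix C.7.

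**(b)** Let $h$ and $\mathbf H$ be as in Section 5.1. Put $R=1+\lfloor(\kappa^2-1)h\rfloor$, $n_0=R(h-1)+1$ and $\mathbf y=\mathbf 0$.

Take $R$ copies of each nonconstant row of $\mathbf H$, and one special all-ones row. Shuffle these $n_0$ rows uniformly and multiply each by an independent uniform sign. Follow each row by its negative, and scale everything by $\sqrt\lambda$. Give one column to each of $h$ clients.

Place $r=\lfloor(d-T+h)/h\rfloor\ge d/(4h)$ independent copies of this matrix on disjoint rows and features. The remaining features are zero, and are distributed so that every client has a feature.

Up to scaling, one copy has Gram matrix $\boldsymbol\Gamma_0=R(h\mathbf I-\mathbf 1\mathbf 1^\top)+\mathbf 1\mathbf 1^\top$. Its eigenvalues are $h$ on $\mathbf 1$ and $Rh$ on $\mathbf 1^\perp$. Since $n_0\le Rh$,
$$(\boldsymbol\Gamma_0)_{jj}(\boldsymbol\Gamma_0^{-1})_{jj}=n_0\Big(\frac{1-1/h}{Rh}+\frac1{h^2}\Big)\le1+\frac{R-1}h\le\kappa^2 .$$
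So one copy has cancellation at most $\kappa$. Adding the other copies and the regularizer preserves this.

Let $\mathbf q$ be the indicator of one copy's features. The true loss is $2\lambda h^2+\lambda h$, while a set that misses this copy's special pair gives $\lambda h$. Every coreset therefore meets all $r$ special pairs.

Because of the random signs, each client's data is independent of the positions of the special pairs. The expected number of special rows in its list is thus $1/n_0$ times the expected length of the list. Success with probability $0.9$ requires a total expected length of at least
$$0.9\,rn_0\ge0.9\cdot\frac d{4h}\cdot\frac{Rh}2=\Omega\big((1+(\kappa^2-1)T)\,d\big).\qquad∎$$
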